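# Private Synthetic Graphs Can Be More Accurate Than Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random connection graph with about $a$ vertices is drawn from $n$ sensitive records in $[0,1]^d$, $d\ge 2$, and an $\epsilon$-differentially private substitute is to be published. Privatising the records first gives fused Gromov-Wasserstein error $O((\epsilon n)^{-1/d})$, whatever the value of $a$. We ask how the best possible error depends on $a$, and determine it up to constant factors for $a\gtrsim\log(\epsilon n)$. For every Lipschitz connection function of full rank with values in $(0,1)$, and uniformly in the trade-off parameter $\alpha$, it is
$$(1-\alpha)(\epsilon n)^{-1/d}+\alpha\min\Big\{\frac{a^{(d-1)/2}}{\epsilon n},\,(\epsilon n)^{-1/d}\Big\}.$$
A private graph can have exactly the edges of the true graph, with probability tending to one, if and only if $a=o((\epsilon n)^{2/(d+2)})$. If the connection function may vanish, the worst-case rates for the edges are obtained by replacing $a^{1/2}$ with $a$, and this threshold becomes $(\epsilon n)^{1/(d+1)}$. Our generator draws most edges from unperturbed records and hides these among a few decoy vertices, whose positions are signed measures.

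## 1 Introduction

Many networks are built from records about individuals. Each vertex carries an attribute, and the chance of an edge depends on the attributes at its two ends. When the records are confidential, one would like to publish a synthetic network that behaves like the real one and satisfies differential privacy.

Wirth, Aminian and Reinert (2025) put this task in a precise form. Given $n$ records in $[0,1]^d$, their "true" graph is a random connection graph on a Poisson($a$) number of randomly chosen records. Their generator constructs a private probability measure and draws a graph of the same kind from it. They compare the two graph laws in the Wasserstein distance induced by the fused Gromov-Wasserstein (FGW) distance, and obtain the rate $(\epsilon n)^{-1/(d+1)}$. Substituting the private measure mechanism of He et al. (2023) gives $(\epsilon n)^{-1/d}$, the optimal rate for private measures (Boedihardjo et al., 2024; Ding et al., 2026). We take this last rate as the known baseline.

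The baseline does not involve $a$. Yet in this model $a$ is a free parameter, and the true graph is itself random. A vertex has about $a$ potential edges, each decided by a coin toss, so its edges cannot locate it very precisely. *How much of the required privacy does this randomness supply, and how accurately can a graph of a given size be published?*

We answer this question in three parts.

First, for connection functions with values in $(0,1)$, we give a private generator that changes only a fraction $O(a^{(d-1)/2}/(\epsilon n))$ of the entries of the true adjacency matrix. It also releases attributes at the baseline rate. The exponent has a simple explanation. Edges reveal positions to within $h=a^{-1/2}$, so there are $h^{-d}$ distinguishable cells, and each needs about $1/\epsilon$ fictitious records. Thus a fraction $h^{-d}/(\epsilon n)$ of the vertices is altered, each in a fraction $h$ of its pairs. No generator that only samples from a general-purpose private measure has this guarantee.

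Second, we prove a matching lower bound for each individual connection function of full rank. It also covers $(\epsilon,\delta)$-privacy. The same arguments give the exact order of the total variation error.

Third, we treat the whole Lipschitz class used by Wirth et al. (2025). Its worst members are harder: their edges reveal positions to within $1/a$. Again the upper and lower bounds match without logarithmic factors.

Section 2 fixes the privacy notion and the distances. Section 3 presents the generator, Section 4 the rates, and Section 5 the remaining questions. The appendices contain further related work and the full proofs.

## 2 Preliminaries

Throughout, $d\ge2$, $\Omega=[0,1]^d$ carries the maximum norm, $0<\epsilon\le1$, $\epsilon n\ge1$ and $a\ge1$. The data set is $\mathcal X\in\Omega^n$, with empirical measure $\mu$, and $n(Q)$ is the number of records in $Q$.

Let $\mathcal D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$. We write $z_Q$ for the centre of a cube $Q$, $Q_j(x)$ for the cube of $\mathcal D_j$ containing $x$, and $z_j(x)$ for its centre. Let $J^*$ be the largest integer with $2^{J^*d}\le\epsilon n$. Constants $c,C>0$ never depend on $a,n,\epsilon,\delta$ or $\alpha$.

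### 2.1 Differential privacy

A randomised algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if
$$\mathbb P(\mathcal M(\mathcal X)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal X')\in E)+\delta$$
for all events $E$ and all $\mathcal X,\mathcal X'\in\Omega^n$ differing in one record. It is $\epsilon$-private if $\delta=0$.

We use the Laplace mechanism, post-processing and adaptive composition (Dwork and Roth, 2014). Iterating the definition gives group privacy: for data sets differing in $k$ records, the inequality holds with parameters $(k\epsilon,ke^{k\epsilon}\delta)$.

### 2.2 Fused Gromov-Wasserstein distance

An attributed graph $G=(y,A)$ consists of attributes $y_1,\dots,y_N\in\Omega$ and the adjacency matrix $A$ of a simple graph. We use the FGW distance of Vayer et al. (2020) with exponents one and the adjacency structure cost:
$$d_\alpha(G,G')=\min_\pi\sum_{v,v',u,u'}\Big((1-\alpha)\|y_v-y'_{v'}\|+\alpha|A_{vu}-A'_{v'u'}|\Big)\pi_{vv'}\pi_{uu'}.$$
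Here $\alpha\in[0,1]$, and $\pi$ ranges over couplings of the uniform laws on the two vertex sets. The empty graph is identified with a single vertex at the origin. Note that $d_\alpha\ge(1-\alpha)d_0+\alpha d_1$.

As in Wirth et al. (2025), laws of graphs are compared by
$$d_{\mathcal F,\alpha}(P,P')=\sup_f|\mathbb E_Pf-\mathbb E_{P'}f|,$$
where $f$ ranges over functions that are 1-Lipschitz for $d_\alpha$. This is at most $\mathbb E\,d_\alpha(G,G')$ under any coupling of $P$ and $P'$.

### 2.3 Total variation distance

We write $d_{TV}(P,P')\in[0,1]$ for the total variation distance between the laws of the two *adjacency matrices*. It is the smallest probability, over couplings, that these matrices differ.

### 2.4 A private measure on a coarse grid

We need the following variant of the hierarchical mechanism of He et al. (2023).

**Algorithm 1 (private measure at level $J$).**

1. **Add noise.** For $1\le j\le J$ put $\epsilon_j=\epsilon\,2^{-(J-j)/2}/8$. For $Q\in\mathcal D_j$ let $\tilde\nu(Q)=(n(Q)+\lambda_Q)/n$, with independent Laplace variables $\lambda_Q$ of scale $2/\epsilon_j$.
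2. **Project.** Output a probability measure $\hat\nu$ on the centres of $\mathcal D_J$ that minimises
$$\|\hat\nu-\tilde\nu\|_*:=\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal D_j}|\hat\nu(Q)-\tilde\nu(Q)|.$$

**Proposition 2.1.** *Algorithm 1 is $\epsilon/2$-private. If $\mu_J$ is the image of $\mu$ under $z_J$, then the 1-Wasserstein distance satisfies $\mathbb E\,W_1(\hat\nu,\mu_J)\le C2^{J(d-1)}/(\epsilon n)$.*

## 3 Private synthetic graph generation

### 3.1 Graph model

Let $\kappa:\Omega^2\to[0,1]$ be a public symmetric connection function. The *true graph* has $N\sim\mathrm{Poi}(a)$ vertices with independent attributes $X_i\sim\mu$. Vertices $i\ne j$ are joined independently with probability $\kappa(X_i,X_j)$. We denote its law by $P_{\mathcal X}$.

For $L\ge1$, let $\mathcal K(L)$ be the class of $\kappa$ that are $L$-Lipschitz in each argument. Let $\mathcal K^\circ(L)\subset\mathcal K(L)$ be the class for which $0<\kappa<1$ and the log-odds
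$$\theta=\log\frac{\kappa}{1-\kappa}$$
are $L$-Lipschitz in each argument. We call these functions *soft*. By compactness, every Lipschitz $\kappa$ with values in $(0,1)$ is soft for some $L$.

We say that $\kappa$ has *full rank* if there are $b_1,\dots,b_d\in\Omega$ such that the image of
$$\Phi(x)=(\kappa(x,b_1),\dots,\kappa(x,b_d))$$
has positive Lebesgue measure. This excludes, for instance, functions that ignore a coordinate. It is used only for lower bounds.

**Example 3.1.** The distance model $(1+e^{\|x-y\|_2-b})^{-1}$ of Hoff et al. (2002), the Gaussian function $\frac12e^{-\|x-y\|_2^2}$ and the dot product function $\frac14+\frac1{2d}\langle x,y\rangle$ are soft. They have full rank because, for suitable $b_l$, the map $\Phi$ is smooth with invertible Jacobian near the centre of $\Omega$.

### 3.2 The decoy generator

First let $\kappa\in\mathcal K^\circ(L)$. Each synthetic vertex receives a cell $\Gamma\in\mathcal D_J$ and a hidden *type*, which is a signed measure on $\Gamma$ of total mass one. A record $x$ has type $\delta_x$.

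The *decoys* of $\Gamma$ are the following types. For $\xi\in\Gamma$, put $\ell^\pm_{0,\xi}=\delta_{z_\Gamma}$ and
$$\ell^\pm_{k,\xi}=\delta_{z_\Gamma}\pm w_k^{-1}\big(\delta_{z_{J+k}(\xi)}-\delta_{z_{J+k-1}(\xi)}\big),\qquad w_k=\tfrac18\,2^{-k/2},\quad k\ge1.$$
A decoy thus exaggerates one step of the dyadic approximation of a point. For a *random decoy*, we independently choose $k\ge0$ with probability $2^{-k-1}$, a uniform $\xi\in\Gamma$ and a uniform sign.

The log-odds extend bilinearly to types, by $\theta(\ell,\ell')=\iint\theta\,d\ell\,d\ell'$. This takes at most nine evaluations of $\kappa$.

Published attributes are blurred by a random descent through the dyadic cubes. Put $\gamma=2^{-d-2}$.

**Algorithm 2 (attribute of a record).** The input is a cell $\Gamma\in\mathcal D_J$ with $J\le J^*$, the records in $\Gamma$, a point $x\in\Gamma$ and a weight $T>0$.

1. **Set probabilities.** For $J<j\le J^*$ and $Q\in\mathcal D_j$ inside $\Gamma$, put
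$$t_j=T\,2^{(J^*-j)/2},\qquad f(Q)=\frac{n(Q)+\gamma t_j}{n(Q)+t_j}.$$
2. **Descend.** Start at $\Gamma$. From $Q_j(x)$ with $j<J^*$, move to $Q_{j+1}(x)$ with probability $f(Q_{j+1}(x))$, and otherwise stop. Always stop at level $J^*$.
3. **Output** a uniform point of the last cube reached.

**Algorithm 3 (decoy generator).** Here $B$ is a constant depending only on $d$.

1. **Sample the size.** Draw $N\sim\mathrm{Poi}(a)$, and output the empty graph if $N=0$. Let $J$ be the least integer with $2^J\ge72L\sqrt N$.
2. **Sample cells.** Run Algorithm 1 at level $\min\{J,J^*\}$ and draw cells $\Gamma_1,\dots,\Gamma_N$ independently according to $\hat\nu$. If $J>J^*$, give vertex $i$ the attribute $z_{\Gamma_i}$, draw the edges using $\kappa$, and output this graph.
3. **Sample hidden types.** Put $N_\Gamma=\#\{i:\Gamma_i=\Gamma\}$ and $T_\Gamma=BN_\Gamma/\epsilon$. Independently, each vertex in $\Gamma$ is a uniformly chosen record in $\Gamma$ with probability $n(\Gamma)/(n(\Gamma)+T_\Gamma)$, and otherwise a random decoy.
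4. **Create attributes.** Independently for each vertex $i$, obtain $Y_i$ from Algorithm 2 with weight $T_{\Gamma_i}$ if $i$ is a record, and uniformly from $\Gamma_i$ if it is a decoy.
5. **Create edges.** Join vertices of types $\ell,\ell'$ independently with probability $(1+e^{-\theta(\ell,\ell')})^{-1}$. Output the attributes and the edges, but not the types.

In step 5, two records $x,x'$ are joined with probability exactly $\kappa(x,x')$.

For general $\kappa\in\mathcal K(L)$ we use the *Lipschitz version* of Algorithm 3. There $J$ is the least integer with $2^J\ge LN$, every attribute is $Y_i=z_{\Gamma_i}$, and each cell has a single kind of decoy. Two records are joined according to $\kappa$. A pair $i,j$ containing a decoy is joined with probability $(N\kappa(z_{\Gamma_i},z_{\Gamma_j})+1)/(N+2)$.

**Theorem 3.2.** *For a suitable $B=B(d)$, both versions of Algorithm 3 are $\epsilon$-private.*

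**Sketch of the proof.** Every $\delta_x$ is a convex combination of decoys, and on one cell the log-likelihood of an adjacency row is affine in the type up to a bounded error. Hence every row, however atypical, is at most a constant times more likely for a record than for a random decoy. A refinement of this comparison covers the attribute too. One record then changes the likelihood for one vertex by a factor $e^{O(1/T_\Gamma)}$, and only $N_\Gamma$ vertices are affected. The full proof is in Appendix C.

## 4 Theoretical guarantees on utility

For $\beta\in\{\frac12,1\}$, define
$$\rho_\beta=\min\Big\{\frac{a^{\beta(d-1)}}{\epsilon n},\,(\epsilon n)^{-1/d}\Big\},\qquad \tau_\beta=\min\Big\{\frac{a^{1+\beta d}}{\epsilon n},\,1\Big\}.$$
The proofs for this section are in Appendix D.

### 4.1 Accuracy of Algorithm 3

**Theorem 4.1.** *Let $\beta=\frac12$ for Algorithm 3 with $\kappa\in\mathcal K^\circ(L)$, and $\beta=1$ for its Lipschitz version with $\kappa\in\mathcal K(L)$. For every $\mathcal X$, the true graph $(X,A)$ and the output $(Y,A')$ can be coupled on the same vertex set so that*
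$$\mathbb E\Big[\frac1{N^2}\sum_{i,j}|A_{ij}-A'_{ij}|\Big]\le C\rho_\beta,\qquad \mathbb P(A\ne A')\le C\tau_\beta.$$
*In the soft case, the same coupling satisfies*
$$\mathbb E\Big[\frac1N\sum_i\|X_i-Y_i\|\Big]\le C(\epsilon n)^{-1/d}.$$
*Here $C=C(d,L)$, and empty averages are zero.*

**Sketch of the proof.** With $h=2^{-J}$, all but a fraction $O(h^{-d}/(\epsilon n))$ of the vertices can use the same record in both graphs. Edges between these vertices agree. Every other pair is charged $O(h)$ plus the distance by which its cells have moved, which Proposition 2.1 controls.

### 4.2 Lower bounds on the difference between the graph distributions

Define the minimax errors
$$R_\alpha(\kappa)=\inf_{\mathcal M}\sup_{\mathcal X}d_{\mathcal F,\alpha}(\mathcal M(\mathcal X),P_{\mathcal X}),\qquad R_{TV}(\kappa)=\inf_{\mathcal M}\sup_{\mathcal X}d_{TV}(\mathcal M(\mathcal X),P_{\mathcal X}),$$
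where $\mathcal M(\mathcal X)$ stands for the law of the output. The infima run over all $(\epsilon,\delta)$-private generators. These may depend on $\kappa$ and may output graphs of any size. We assume
$$\epsilon n\ge C_0,\qquad a\ge C_0\log(\epsilon n),\qquad 0\le\delta\le\tfrac1{500}\min\{a/n,\epsilon\}.\tag{1}$$

**Theorem 4.2.** *Under (1), with $C_0$ sufficiently large, the following hold.*

*(a) Every $\kappa$ has $R_\alpha(\kappa)\ge c(1-\alpha)(\epsilon n)^{-1/d}$.*

*(b) Every Lipschitz $\kappa$ of full rank has $R_\alpha(\kappa)\ge c\alpha\rho_{1/2}$ and $R_{TV}(\kappa)\ge c\tau_{1/2}$.*

*(c) Some $\kappa\in\mathcal K(1)$, depending on $a$ and $\epsilon n$, has $R_\alpha(\kappa)\ge c\alpha\rho_1$ and $R_{TV}(\kappa)\ge c\tau_1$.*

*The constants $c,C_0$ depend only on $d$ in (a) and (c), and only on $d$ and $\kappa$ in (b).*

**Sketch of the proof.** Part (a) is the familiar bound for synthetic data, adapted to laws. For (b) and (c), we place most records at anchor points that can be recognised by their degrees. The remaining records sit in blocks of about $1/\epsilon$ at many closely spaced sites. Edges to the anchors identify the site of a vertex, through a statistic that is Lipschitz for $d_1$. Privacy forces the generator to produce vertices that appear to come from empty sites, and the statistic detects them.

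Theorems 3.2, 4.1 and 4.2 together give our main result.

**Corollary 4.3.** *Assume (1). If $\kappa$ is soft and has full rank then, uniformly in $\alpha\in[0,1]$,*
$$R_\alpha(\kappa)\asymp(1-\alpha)(\epsilon n)^{-1/d}+\alpha\rho_{1/2},\qquad R_{TV}(\kappa)\asymp\tau_{1/2}.$$
*Algorithm 3 attains all these rates simultaneously, with $\delta=0$. Moreover, for each $L\ge1$,*
$$\sup_{\kappa\in\mathcal K(L)}R_1(\kappa)\asymp\rho_1,\qquad\sup_{\kappa\in\mathcal K(L)}R_{TV}(\kappa)\asymp\tau_1.$$

A better general-purpose private measure would not give these rates.

**Proposition 4.4.** *Let $\epsilon n\ge C_0(d)$, and let $\hat\nu$ be any $\epsilon$-private random probability measure on $\Omega$ constructed without reference to $\kappa$. Draw a graph as in Section 3.1 with $\hat\nu$ in place of $\mu$. There are $\mathcal X$ and $\kappa\in\mathcal K^\circ(2)$ for which its law has $d_{\mathcal F,1}$-distance at least $c(d)(\epsilon n)^{-1/d}$ from $P_{\mathcal X}$.*

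**Remark 4.5.** Restrictions such as those in (1) are needed. A given record is sampled with probability at most $a/n$, so the true graph is itself $(0,a/n)$-private.

For small $a$, suppose that $p\le\kappa\le1-p$. Replacing one record, for one vertex at a time, changes the probability of any adjacency matrix by a factor at most $(1+p^{-N}/n)^N$. The true edges can therefore be released whenever $Np^{-N}\le\epsilon n$. For fixed $a$, Markov's inequality then gives $R_{TV}=O((\epsilon n)^{-2})$.

**Remark 4.6.** For $\alpha=0$, Corollary 4.5 of Wirth et al. (2025) states a bound of order $m^{-1/d}+(1+\log^+a)/(\epsilon n)$ for every number $m$ of cells. By Theorem 4.2(a), this cannot hold for arbitrarily large $m$. In Step 2 of the proof of their Theorem 4.4, the intensity on a cell is not divided by the volume of the cell. Nothing here uses that result.

### 4.3 Choice of the graph size

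The table lists the consequences of Corollary 4.3 as $\epsilon n\to\infty$ under (1).

| | Soft $\kappa$ of full rank | Worst $\kappa\in\mathcal K(L)$ |
|---|---|---|
| $R_{TV}\to0$ if and only if | $a=o((\epsilon n)^{2/(d+2)})$ | $a=o((\epsilon n)^{1/(d+1)})$ |
| $R_1=o((\epsilon n)^{-1/d})$ if and only if | $a=o((\epsilon n)^{2/d})$ | $a=o((\epsilon n)^{1/d})$ |
| Order of $R_1$ for $d=2$, $a=(\epsilon n)^{1/3}$ | $(\epsilon n)^{-5/6}$ | $(\epsilon n)^{-2/3}$ |

In the setting of the last row, the bound of Wirth et al. (2025) is $(\epsilon n)^{-1/3}$ and the baseline is $(\epsilon n)^{-1/2}$. For fixed $\alpha<1$ the attribute term dominates $R_\alpha$. The gain therefore concerns statistics of the edges, and in the soft case it costs only a constant factor in the attributes.

## 5 Conclusion and Future Works

The cost of privacy for the edges of a random connection graph is governed by the number of positions that these edges can distinguish. This number is of order $a^{d/2}$ for soft connection functions of full rank, and $a^d$ for the worst Lipschitz ones. The baseline rate is optimal for the edges only once this number reaches the order $\epsilon n$.

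Several questions remain. We have not treated $d=1$. For connection functions that may vanish, we do not know whether one generator can be optimal for attributes and edges together. Our constants are large, and reducing them would be necessary for practical use. Finally, other structure costs, such as shortest-path distances, may have different rates.

## References

- J. Acharya, Z. Sun and H. Zhang (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- B. Balle, G. Barthe and M. Gaboardi (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.
- B. Balle, G. Barthe, M. Gaboardi and J. Geumlek (2019). Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*.
- M. Boedihardjo, T. Strohmer and R. Vershynin (2024). Private measures, random walks, and synthetic data. *Probab. Theory Related Fields* 189, 569–611.
- C. Borgs, J. Chayes, A. Smith and I. Zadik (2018). Revealing network structure, confidentially: improved rates for node-private graphon estimation. *FOCS*.
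- N. Cesa-Bianchi and G. Lugosi (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43.
- S. Chen, S. Lim, F. Mémoli, Z. Wan and Y. Wang (2022). Weisfeiler-Lehman meets Gromov-Wasserstein. *ICML*.
- A. Cheu and D. Nayak (2024). Differentially private multi-sampling from distributions. arXiv:2412.10512.
- R. Ding, Y. He and Y. Zhu (2026). Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.
- C. Dwork and A. Roth (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 211–407.
- B. Ghazi, X. Hu, R. Kumar and P. Manurangsi (2023). On differentially private sampling from Gaussian and product distributions. *NeurIPS*.
- Y. He, R. Vershynin and Y. Zhu (2023). Algorithmically effective differentially private synthetic data. *COLT*.
- P. Hoff, A. Raftery and M. Handcock (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.
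- S. Liu, X. Bi and T. Li (2025). GRAND: graph release with assured node differential privacy. arXiv:2507.00402.
- A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke and L. Vilhuber (2008). Privacy: theory meets practice on the map. *ICDE*.
- F. Mémoli (2011). Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11.
- S. Raskhodnikova, S. Sivakumar, A. Smith and M. Swanberg (2021). Differentially private sampling from distributions. *NeurIPS*.
- T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty (2020). Fused Gromov-Wasserstein distance for structured objects. *Algorithms* 13.
- L. C. Wirth, G. Aminian and G. Reinert (2025). Private synthetic graph generation and fused Gromov-Wasserstein distance. arXiv:2502.11778.
- R. Zare Moayedi, A. R. Asadi, M. H. Yassaee and G. Aminian (2026a). Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363.
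- R. Zare Moayedi, M. H. Yassaee and J. B. Ebrahimi (2026b). Optimal private Gaussian multi-sampling. arXiv:2611.30146.
- J. Zhang, X. Xiao and X. Xie (2016). PrivTree: a differentially private algorithm for hierarchical decompositions. *SIGMOD*.

## Appendix A More Related Works

**Faster rates for synthetic data.** The baseline can be improved for smoother test functions (Ding et al., 2026) and for data of lower intrinsic dimension (Zare Moayedi et al., 2026a). Our improvement needs neither, since the data are arbitrary and $\kappa$ is only Lipschitz.

**Private sampling.** Raskhodnikova et al. (2021) introduced the task of privately producing a sample with nearly the right law. Ghazi et al. (2023), Cheu and Nayak (2024) and Zare Moayedi et al. (2026b) treat product, finite and Gaussian families, where the randomness of the sample also contributes to privacy. Amplification by subsampling and by noisy post-processing is studied by Balle et al. (2018, 2019).

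**Private graphs.** Borgs et al. (2018) and Liu et al. (2025) protect a vertex of an observed network together with arbitrary changes to its edges. That is a different problem from ours, where the protected object is a record and the edges come from a known model.

**Techniques.** Pseudo-counts of order (sample size)/$\epsilon$ appear in Machanavajjhala et al. (2008). Bounding the total mass of a supremum of likelihoods by chaining is classical in universal prediction (Cesa-Bianchi and Lugosi, 2001). Our decoys realise such a bound by vertex types, so that it can be applied to many interacting vertices at once. Algorithm 2 is in the spirit of adaptive trees such as that of Zhang et al. (2016). Lemma D.1 is a private Assouad argument (Acharya et al., 2021; Ding et al., 2026). Stability of degree-like and message-passing statistics under Gromov-Wasserstein distances goes back to Mémoli (2011) and Chen et al. (2022).

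## Appendix B Proofs and details of Section 2

**Proof of Proposition 2.1.** The counts at one level have $\ell_1$-sensitivity 2, and $\sum_j\epsilon_j\le\epsilon/2$. This proves privacy.

For a 1-Lipschitz function $g$, telescope $g(z_J(x))$ along $z_0(x),\dots,z_J(x)$. The $j$th increment is constant on each cube of $\mathcal D_j$ and at most $2^{-j}$ in absolute value. By Kantorovich duality and the minimality of $\hat\nu$,
$$W_1(\hat\nu,\mu_J)\le\|\hat\nu-\mu_J\|_*\le2\|\tilde\nu-\mu_J\|_*.$$
The expectation of the right side is
$$\sum_{j=1}^J\frac{4\cdot2^{j(d-1)}}{\epsilon_jn}=\frac{32\cdot2^{J(d-1)}}{\epsilon n}\sum_{j=1}^J2^{-(J-j)(d-3/2)},$$
and the last sum is at most 4 because $d\ge2$. ∎

## Appendix C Proofs and details of Section 3

Fix $N$ and the cells $\Gamma_1,\dots,\Gamma_N$, assume $J\le J^*$, and put $h=2^{-J}$. The three lemmas concern the soft version.

**Lemma C.1.** *If $\ell$ and $\ell'$ are types in the cells $\Gamma$ and $\Gamma'$, then*
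$$|\theta(\ell,\ell')-\theta(z_\Gamma,z_{\Gamma'})|\le72Lh\le N^{-1/2}.$$

**Proof.** Write $\ell=\delta_{z_\Gamma}+b(\delta_u-\delta_v)$ and $t=\|u-v\|$. For a record, $b=1$ and $t\le h/2$. For a decoy, either $b=0$, or $|b|=8\cdot2^{k/2}$ and $t=h2^{-k-1}$. In all cases $|b|t\le4h$ and $b^2t\le32h$.

Write $\ell'$ in the same way and expand. Each of the two linear terms is at most $4Lh$ in absolute value. The mixed term is at most
$$2L|bb'|\min\{t,t'\}\le2L\sqrt{b^2t\cdot b'^2t'}\le64Lh.\qquad∎$$

Now fix a vertex $i$ in the cell $\Gamma$, the types $\ell_v$ of the other vertices, and bits $(e_v)_{v\ne i}$. Let $\mathcal L(\ell)$ be the probability that the row of $i$ equals $(e_v)$ when $i$ has type $\ell$. Write $\mathcal L(x)=\mathcal L(\delta_x)$, and let $\Lambda$ be the mean of $\mathcal L$ over a random decoy of $\Gamma$.

**Lemma C.2.** *There is $K=K(d)$ such that, for all $x\in\Gamma$, $j\ge J$ and $x'\in Q_j(x)$,*
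$$\mathcal L(x)\le K\Lambda,\qquad \mathcal L(x)\le K\big(\mathcal L(x')+2^{-(j-J)(d+1)}\Lambda\big).$$

**Proof.** *Step 1: A convex combination.* Put $k_0=j-J$ and $s=2^{-k_0/2}$. When tested against Lipschitz functions,
$$\delta_x=\delta_{z_\Gamma}+\sum_{k\ge1}\big(\delta_{z_{J+k}(x)}-\delta_{z_{J+k-1}(x)}\big),$$
with absolute convergence. The first $k_0$ increments for $x$ and $x'$ agree. Hence
$$\delta_x=(1-s)\delta_{x'}+s\sum_{1\le k\le k_0}w_k\ell^+_{k,x}+\sum_{k>k_0}w_k\ell^+_{k,x}+(1-s)\sum_{k>k_0}w_k\ell^-_{k,x'}+w_*\delta_{z_\Gamma},\tag{2}$$
where $w_*$ makes the coefficients sum to one. We have $\sum_{k\ge1}w_k<1/3$ and $\sum_{k>k_0}w_k<s/3$, so $w_*\ge0$. Thus (2) expresses $\delta_x$ as the mean of a random type $\ell$. This type is $\delta_{x'}$ with probability $1-s$ and a decoy with probability $s$.

*Step 2: Near-linearity.* With $\psi(t)=\log(1+e^t)$,
$$\log\mathcal L(\ell)=\sum_{v\ne i}\big[e_v\theta(\ell,\ell_v)-\psi(\theta(\ell,\ell_v))\big].$$
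By (2), $\theta(\ell,\ell_v)$ has mean $\theta(\delta_x,\ell_v)$. By Lemma C.1, its variance is at most $1/N$. Since $\psi''\le1/4$,
$$\mathbb E\,\psi(\theta(\ell,\ell_v))\le\psi(\theta(\delta_x,\ell_v))+\frac1{8N}.$$
Summing over $v$ gives $\log\mathcal L(x)\le\mathbb E\log\mathcal L(\ell)+1/8$.

*Step 3: Comparison with a random decoy.* A random decoy equals a given decoy of index $k$ with probability at least $2^{-k(d+1)-2}$. Hence $\mathcal L(\ell^\pm_{k,\xi})\le2^{k(d+1)+2}\Lambda$. The decoys of index $k\ge1$ have total weight at most $2w_k$ in (2), and $\sum_kkw_k<\infty$. Therefore
$$\mathcal L(x)\le K_1(d)\,\mathcal L(x')^{1-s}\Lambda^s.$$
For $k_0=0$ this is the first claim. For the second, put $\eta=2^{-k_0(d+1)}$ and use
$$\mathcal L(x')^{1-s}\Lambda^s\le\eta^{-s}\big(\mathcal L(x')+\eta\Lambda\big).$$
Here $\eta^{-s}\le4^{d+1}$, because $k_02^{-k_0/2}\le2$. ∎

Let $S$ be the multiset of records in $\Gamma$, and let $T=T_\Gamma$. For any $x\in\Gamma$, in $S$ or not, let $g_S(y\mid x)$ be the density of the output of Algorithm 2 relative to the uniform law on $\Gamma$. Put
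$$V_S(y)=\sum_{x'\in S}g_S(y\mid x')\mathcal L(x')+T\Lambda.$$
Given the other types, the joint density of the attribute and the row of $i$ is $V_S(y)/(|S|+T)$.

**Lemma C.3.** *Adding one point $x\in\Gamma$ to $S$ multiplies this density by a factor in $[e^{-K'/T},e^{K'/T}]$, where $K'=K'(d)$.*

**Proof.** *Step 1: Stability of the descent.* For $J\le j\le J^*$, let
$$u_j(x,y)=2^{(j-J)d}\,\mathbf 1\{y\in Q_j(x)\}\prod_{J<l\le j}f(Q_l(x)).$$
Put $s_j(x)=1-f(Q_{j+1}(x))$ for $j<J^*$, and $s_{J^*}(x)=1$. Then $g_S(y\mid x)=\sum_ju_j(x,y)s_j(x)$.

Adding a record changes $\log f(Q)$ and $\log(1-f(Q))$ by at most $1/(\gamma t_j)$ for $Q\in\mathcal D_j$. Each term of $g_S$ contains at most one such factor per level, and $\sum_j1/t_j\le4/T$. So every value of $g_S$ changes by a factor between $e^{-4/(\gamma T)}$ and $e^{4/(\gamma T)}$.

*Step 2: The new term.* We claim that
$$g_S(y\mid x)\mathcal L(x)\le\frac{4K}{\gamma T}V_S(y).\tag{3}$$
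Call a cube heavy if it contains at least $\gamma T$ points of $S$. Ancestors of heavy cubes are heavy. Let $j_0$ be the largest $j\in[J,J^*]$ for which $Q_j(x)$ is heavy, or $j_0=J$ if there is none.

For $j>j_0$ we have $f(Q_j(x))\le2\gamma=2^{-d-1}$, so $u_j\le u_{j-1}/2$. Consequently
$$g_S(y\mid x)\le2\sum_{j=J}^{j_0}u_j(x,y).\tag{4}$$

For $J<j\le j_0$ and $Q=Q_j(x)$, we have
$$\sum_{x'\in S\cap Q}s_j(x')\ge n(Q)\frac{(1-\gamma)T}{n(Q)+T}\ge\frac{\gamma T}2.$$
Average the second inequality of Lemma C.2 over $x'\in S\cap Q$ with weights $s_j(x')$. Since $u_j(x,y)=u_j(x',y)\le2^{(j-J)d}$, this gives
$$u_j(x,y)\mathcal L(x)\le\frac{2K}{\gamma T}\sum_{x'\in S}u_j(x',y)s_j(x')\mathcal L(x')+K2^{-(j-J)}\Lambda.$$
For $j=J$ the same bound follows from $\mathcal L(x)\le K\Lambda$. Summing over $j$ and using (4) proves (3).

Steps 1 and 2 show that $\log V_S(y)$ changes by at most $(4+4K)/(\gamma T)$. Finally, $\log(|S|+T)$ changes by at most $1/T$. ∎

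**Proof of Theorem 3.2.** The size $N$ does not depend on the data, and the cells are $\epsilon/2$-private by Proposition 2.1. This settles the case $J>J^*$. Otherwise, by composition, it suffices to prove $\epsilon/2$-privacy given the cells. With $J$ and $J^*$ held fixed, the remaining steps make sense for data sets of any size.

Add a record to a cell $\Gamma$. This affects only the $N_\Gamma$ vertices in $\Gamma$, whose (type, attribute) pairs are independent. Change the laws of these pairs one at a time. At each step, condition on the pairs of all other vertices and on the edges among them. By Lemma C.3, the probability of any event changes by a factor at most $e^{K'/T_\Gamma}$ in either direction.

The total factor is at most $e^{K'N_\Gamma/T_\Gamma}=e^{K'\epsilon/B}$. A replacement is one removal and one addition, so $B\ge4K'$ suffices.

In the Lipschitz version, let $x,x'$ be records in cells $\Gamma,\Gamma'$. Then $|\kappa(x,x')-\kappa(z_\Gamma,z_{\Gamma'})|\le Lh\le1/N$. Hence both an edge and a non-edge between them are at most $1+2/N$ times as likely as when $x$ is replaced by a decoy. Edges to decoys do not depend on this replacement. Thus $\mathcal L(x)\le e^2\Lambda$.

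The attributes are determined by the cells, and the row probability is $(\sum_{x'\in S}\mathcal L(x')+T\Lambda)/(|S|+T)$. So the conclusion of Lemma C.3 holds with $K'=e^2$, and the same argument applies. ∎

## Appendix D Proofs and details of Section 4

### D.1 Proof of Theorem 4.1

Condition on $N\ge1$, and put $h=2^{-J}$, $m=2^{Jd}$ and $\eta=m/(\epsilon n)$. Since $d\ge2$, we have $N\le m\le CN^{\beta d}$. Steps 1 to 3 treat $J\le J^*$. In that case $\eta\le1$ and
$$h\eta=\frac{m^{1-1/d}}{\epsilon n}\le C\min\Big\{\frac{N^{\beta(d-1)}}{\epsilon n},(\epsilon n)^{-1/d}\Big\}.\tag{5}$$

*Step 1: Coupling of the vertices.* Given $\hat\nu$, draw independent pairs of cells $(\Gamma_i^0,\Gamma_i)$ from an optimal coupling of $\mu_J$ and $\hat\nu$. Independently, let $X_i$ be a uniform record in $\Gamma_i^0$. Decide as in Algorithm 3 which synthetic vertices are decoys.

If $i$ is not a decoy and $\Gamma_i=\Gamma_i^0$, use $X_i$ as its record and call $i$ *kept*. Otherwise sample its type afresh. Given all cell pairs, the synthetic types are independent and have the prescribed laws. The $X_i$ are i.i.d. with law $\mu$.

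Let $\Delta_i$ be the distance between the centres of $\Gamma_i^0$ and $\Gamma_i$. By Proposition 2.1, $\mathbb E\Delta_i\le Ch\eta$. Distinct centres are at least $h$ apart, so $\mathbb P(\Gamma_i\ne\Gamma_i^0)\le C\eta$.

Given $\hat\nu$ and $\Gamma_i^0=\Gamma_i=\Gamma$, the mean of $N_\Gamma$ is at most $1+N\hat\nu(\Gamma)$. Hence
$$\mathbb P(\Gamma_i=\Gamma_i^0,\ i\text{ is a decoy}\mid\hat\nu)\le\sum_{\Gamma:\,n(\Gamma)>0}\frac{n(\Gamma)}n\cdot\frac{B(1+N\hat\nu(\Gamma))}{\epsilon\,n(\Gamma)}\le\frac{B(m+N)}{\epsilon n}\le2B\eta.$$
We conclude that
$$\mathbb P(i\text{ is not kept})\le C\eta.\tag{6}$$

*Step 2: Coupling of the edges.* Use one uniform variable per pair for both graphs. Edges between kept vertices agree, so $\mathbb P(A\ne A')\le CN\eta\le CN^{1+\beta d}/(\epsilon n)$.

Every synthetic edge probability is within $Ch$ of $\kappa(z_{\Gamma_i},z_{\Gamma_j})$. This follows from Lemma C.1 in the soft version and from $1/N\le2Lh$ in the Lipschitz version. Therefore
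$$\mathbb P(A_{ij}\ne A'_{ij})\le Ch\,\mathbb P(i\text{ or }j\text{ is not kept})+L\,\mathbb E(\Delta_i+\Delta_j)\le Ch\eta.$$

*Step 3: Attributes in the soft version.* Always $\|X_i-Y_i\|\le h+\Delta_i$, so vertices that are not kept contribute at most $Ch\eta$. For a kept vertex, the error is at most the side of the last cube in Algorithm 2.

For $Q\in\mathcal D_j$ we have $n(Q)(1-f(Q))\le t_j$. The expected side, summed over the records in $\Gamma$, is thus at most
$$n(\Gamma)2^{-J^*}+\sum_{j=J+1}^{J^*}2^{1-j}\,2^{(j-J)d}\,t_j\le2^{-J^*}\big(n(\Gamma)+CT_\Gamma/\eta\big).$$
Here we used $d>3/2$ and $2^{(J^*-J)d}\le1/\eta$.

Each record is chosen with probability $1/(n(\Gamma)+T_\Gamma)$, while $T_\Gamma/(n(\Gamma)+T_\Gamma)$ is the conditional probability of a decoy. By (6), kept vertices contribute at most
$$2^{-J^*}\big(1+C\eta^{-1}\mathbb P(i\text{ is a decoy})\big)\le C(\epsilon n)^{-1/d}.$$

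*Step 4: Large graphs and Poisson averaging.* If $J>J^*$, couple the cells at level $J^*$ in the same way. Proposition 2.1 gives $\mathbb E\|X_i-Y_i\|\le C(\epsilon n)^{-1/d}$, and the Lipschitz property gives the same bound for $\mathbb P(A_{ij}\ne A'_{ij})$. Since now $m>\epsilon n$, this is within a constant factor of the right side of (5). Also $N^{1+\beta d}/(\epsilon n)\ge c$, so the bound on $\mathbb P(A\ne A')$ is trivial.

Finally, average over $N$, using $\mathbb EN^p\le C_pa^p$ for $a\ge1$. ∎

### D.2 Tools for the lower bounds

Put $k=\lceil1/\epsilon\rceil$ and $q=k/n$, so that $1/(\epsilon n)\le q\le2/(\epsilon n)$. Choose $2M$ distinct *sites* $\xi_{u,s}\in\Omega$, indexed by $1\le u\le M$ and $s\in\{0,1\}$. Fix $n-Mk$ further records, called *anchors*, none of them at a site.

For $\sigma\in\{0,1\}^M$, let $\mathcal X_\sigma$ consist of the anchors and $k$ copies of each $\xi_{u,\sigma_u}$. Let $Z\in\mathbb R_+^{2M}$ list the fractions of vertices of the true graph at the sites, with $Z=0$ if $N=0$.

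**Lemma D.1.** *Let $a\ge12$, let $\delta$ be as in (1), and put $t=3/a+q$. Suppose that $F$ maps graphs to $\mathbb R_+^{2M}$ and that, for the true graph $G$ of each $\mathcal X_\sigma$,*
$$\mathbb E\|F(G)-Z\|_1\le Mq/100.\tag{7}$$

*(i) If $r_0\|F(G)-F(G')\|_1\le d_\alpha(G,G')$ for all $G,G'$, then $R_\alpha\ge r_0Mq/30$.*

*(ii) If $F$ depends only on the adjacency matrix and $Mq\le1/a+q$, then $R_{TV}\ge Mq/(30t)$.*

**Proof.** Let $W$ be the fraction of true vertices in a set of $\mu$-mass $p\le1/a+q$. Given $N\ge a/2$, it has mean $p$ and second moment at most $pt$. We have $\min\{W,t\}\ge W-W^2/(4t)$, and $\mathbb P(N\ge a/2)\ge2/3$ by Chebyshev's inequality. Hence
$$\mathbb E\min\{W,t\}\ge p/2.\tag{8}$$

In case (i), put $H_{u,s}=\min\{F_{u,s},t\}$. In case (ii), put $H_{u,s}=tF_{u,s}/\max\{t,\|F\|_1\}$, so that $\|H\|_1=\min\{\|F\|_1,t\}$. Let
$$H^+_\sigma=\sum_uH_{u,\sigma_u},\qquad H^-_\sigma=\sum_uH_{u,1-\sigma_u}.$$
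For the true graph, (7) gives $\mathbb EH^-_\sigma\le0.01Mq$. Apply (8) to each occupied site in case (i), and to their union in case (ii). Together with (7), this gives $\mathbb EH^+_\sigma\ge0.48Mq$.

Consider a private generator with worst-case error $R$. Passing to its output changes these means by at most $\Delta$. In case (i), $\Delta=R/r_0$ by the Lipschitz property. In case (ii), $\Delta=tR$ because $0\le H^\pm_\sigma\le t$.

Let $\sigma^u$ be $\sigma$ with bit $u$ flipped. As $k\epsilon\le2$, group privacy gives, for the output of the generator,
$$\mathbb E_\sigma H_{u,\sigma_u}\le e^2\big(\mathbb E_{\sigma^u}H_{u,\sigma_u}+k\delta t\big),\qquad k\delta t=q\Big(\frac{3n\delta}a+k\delta\Big)\le\frac q{100}.$$
Sum over $u$ and average over $\sigma$. The result is $0.48Mq-\Delta\le e^2(0.02Mq+\Delta)$, so $\Delta\ge Mq/30$. ∎

**From site readers to rates.** Let $r\asymp\max\{a^{-\beta},(\epsilon n)^{-1/d}\}$ and $M_0=\lfloor cr^{-d}\rfloor$. By (1), we may assume $M_0\ge1$. Suppose that for every $M\le M_0$ we find sites, anchors and a function $F$ of the adjacency matrix that satisfy (7) and
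$$\|F(G)-F(G')\|_1\le(C/r)\,d_1(G,G').\tag{9}$$
Part (i) with $M=M_0$ then gives $R_\alpha\ge c\alpha r^{1-d}q\ge c'\alpha\rho_\beta$.

For part (ii), take $M=\min\{M_0,1+\lfloor1/(aq)\rfloor\}$. Considering $aq\ge1$ and $aq<1$ separately, we get
$$\frac{Mq}t=\frac{aqM}{3+aq}\ge\frac14\min\{1,aqM_0\}\ge c\tau_\beta.$$
So it suffices to verify (7) and (9).

**Verifying (9).** Call a vertex statistic $\phi$ *$K$-stable* if, for all graphs $G,G'$ and all couplings $\pi$,
$$\sum_{v,v'}\pi_{vv'}\|\phi(G,v)-\phi(G',v')\|_1\le K\sum_{v,v',u,u'}|A_{vu}-A'_{v'u'}|\pi_{vv'}\pi_{uu'}.$$
Its vertex average is then $K$-Lipschitz for $d_1$.

The normalised degree $D(v)=N^{-1}\sum_uA_{vu}$ is 1-stable. If $\chi:[0,1]\to[0,1]$ is $K$-Lipschitz, then
$$S_\chi(v)=\frac1N\sum_uA_{vu}\,\chi(D(u))$$
is $(1+K)$-stable, because
$$|S_\chi(v)-S_\chi(v')|\le\sum_{u,u'}\pi_{uu'}\big(|A_{vu}-A'_{v'u'}|+K|D(u)-D(u')|\big).$$

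**Verifying (7).** We take $F$ to be the vertex average of a statistic $\phi\in[0,1]^{2M}$ with at most one nonzero coordinate. A vertex is *read correctly* if $\phi$ is the unit vector of its site, or zero if it is an anchor. Suppose that, given $N\in[a/2,2a]$ and $X_1$,
$$\mathbb P(\text{vertex 1 is misread})\le\begin{cases}1/400&\text{if }X_1\text{ is a site},\\ Ce^{-ca}&\text{if }X_1\text{ is an anchor}.\end{cases}\tag{10}$$
Since $\mathbb P(N\notin[a/2,2a])\le2e^{-ca}$, exchangeability gives $\mathbb E\|F-Z\|_1\le Mq/200+Ce^{-ca}$. Under (1), this implies (7).

We will also use concentration of the degrees. Put $D_\mu(x)=\int\kappa(x,y)\,\mu(dy)$. Given $N$, $X_1$ and $X_v$, the edges at $v$ are independent, and the mean of $D(v)$ is within $2/N$ of $D_\mu(X_v)$. For $N\in[a/2,2a]$ and $s\ge8/a$, Hoeffding's inequality gives
$$\mathbb P\Big(\max_v|D(v)-D_\mu(X_v)|>s\ \Big|\ N,X_1\Big)\le4a\,e^{-as^2/4}.\tag{11}$$

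### D.3 Proof of Theorem 4.2

In parts (b) and (c), a constant $C_1\ge1$ is chosen first, and $C_0$ is then taken large enough.

**Part (a).** Put $r=(\epsilon n)^{-1/d}$ and $M=\lfloor cr^{-d}\rfloor$. Place all anchors at the origin. Choose sites at distance at least $2r$ from each other and from the origin. For a site $\xi$, let $\phi_\xi(y)=(1-\|y-\xi\|/r)_+$, and let $F$ be the average of $\phi$ over the attributes.

Then $F=Z$ for the true graph, and $F$ is $(2/r)$-Lipschitz for $d_0$. Since $Mq\asymp1$, Lemma D.1(i) with $r_0=(1-\alpha)r/2$ proves the claim.

**Part (b).** *Step 1: Anchors with distinct degrees.* Start with the set $\mathcal B=\{b_1,\dots,b_d\}$ from the definition of full rank. The functions $\kappa(\cdot,b_l)$ are distinct, since otherwise the image of $\Phi$ would lie in a hyperplane.

Call two points $b,b'\in\mathcal B$ twins if $\kappa(b,\cdot)=\kappa(b',\cdot)$ on $\mathcal B$. If two of the original points are twins, add a point $y$ with $\kappa(b,y)\ne\kappa(b',y)$. The new point has no twin, because every old point $b''$ satisfies $\kappa(b'',b)=\kappa(b'',b')$. So the number of twin pairs decreases, and we reach a finite set $\mathcal B=\{b_1,\dots,b_{d'}\}$ without twins. We keep $\Phi$ unchanged.

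There is $b_0\in\Omega$ with $\Phi(b_0)\notin\Phi(\mathcal B)$ such that every ball around $b_0$ has a $\Phi$-image of positive measure. Otherwise, countably many balls with null images would cover $\Omega\setminus\Phi^{-1}(\Phi(\mathcal B))$, contradicting full rank.

The restrictions of $\kappa(b_0,\cdot),\dots,\kappa(b_{d'},\cdot)$ to $\mathcal B$ are distinct. Hence, for a positive probability vector $p$ avoiding finitely many hyperplanes, the function
$$D_0(x)=\sum_{l=1}^{d'}p_l\,\kappa(x,b_l)$$
takes distinct values at $b_0,\dots,b_{d'}$. Let $7\zeta$ be the smallest gap between these values. Let $U$ be a closed ball of $\Omega$ around $b_0$ on which $|D_0-D_0(b_0)|\le\zeta$. All these objects depend only on $\kappa$.

*Step 2: The data sets.* Put $r=\max\{C_1a^{-1/2},(\epsilon n)^{-1/d}\}$. A maximal $4r$-separated subset of $\Phi(U)$ has at least $\mathrm{Leb}(\Phi(U))/(8r)^d$ points. So for $M\le cr^{-d}$ we can choose $2M$ sites in $U$ whose images are $4r$-separated.

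Here $Mq\le2c$. For small $c$ and large $n$, we can place the anchors so that a fraction $p_l'\ge p_l/2$ of all records is at $b_l$, for $1\le l\le d'$, and $Mq+\sum_l|p_l'-p_l|\le\zeta$. Then $|D_\mu-D_0|\le\zeta$ for every $\mathcal X_\sigma$.

*Step 3: Reading the sites.* For $0\le l\le d'$, let $\chi_l$ be a $(1/\zeta)$-Lipschitz cutoff that equals 1 within $3\zeta$ of $D_0(b_l)$ and vanishes at distance $4\zeta$ or more. Put $\hat\Phi(v)=(S_{\chi_l}(v)/p_l')_{l=1}^d$. For each site $\xi$, let
$$\phi_\xi(v)=\chi_0(D(v))\,\min\Big\{1,\big(2-\|\hat\Phi(v)-\Phi(\xi)\|/r\big)_+\Big\}.$$
At most one coordinate is nonzero, and $\hat\Phi$ is $C$-stable. Thus $\phi$ is $(C/r)$-stable, which gives (9).

By (11), outside an event of probability $Ce^{-ca}$, every $D(v)$ is within $\zeta$ of $D_\mu(X_v)$. Then $\chi_l(D(v))=\mathbf 1\{X_v=b_l\}$ for $l\ge1$, and $\chi_0(D(v))$ is the indicator that $X_v$ is a site. In particular, all anchors are read correctly.

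On the same event, $NS_{\chi_l}(1)$ equals the number $W_l$ of neighbours of vertex 1 located at $b_l$. Given $N$ and $X_1$, we have $W_l\sim\mathrm{Bin}(N-1,p_l'\kappa(X_1,b_l))$, so
$$\mathbb E\Big(\frac{W_l}{Np_l'}-\kappa(X_1,b_l)\Big)^2\le\frac Ca.$$
A site vertex is therefore misread with probability at most $C/C_1^2+Ce^{-ca}$. This proves (10), and hence part (b).

**Part (c).** *Step 1: The connection function.* In this part, let $J$ be the largest integer with $2^J\le\min\{a/C_1,(\epsilon n)^{1/d}\}$. By (1), we may assume that $J$ is large. Put $r=2^{-J}$ and $g_j=r(3/2)^j\le(3/4)^J$ for $0\le j<J$.

For each binary array $\omega=(\omega_{jl})$ with $0\le j<J$ and $1\le l\le d$, let $\xi_\omega\in[0,1/4]^d$ have $l$th coordinate
$$\frac18\sum_j\omega_{jl}\,(r2^{j+1}-g_j).$$
The number $r2^{j+1}-g_j$ exceeds the sum of its predecessors by exactly $g_j$. Considering the highest digit that differs, we find that $\omega_{jl}\ne\omega'_{jl}$ implies $\|\xi_\omega-\xi_{\omega'}\|\ge g_j/8$.

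Number the triples $(j,l,s)$, where $s\in\{0,1\}$, by $i=1,\dots,I=2dJ$ in order of increasing $j$. Thus $i\le2d(j+1)$. Let $b_i=(\frac12+\frac1{2i},0,\dots,0)$, and define symmetrically
$$\kappa(\xi_\omega,\xi_{\omega'})=0,\qquad\kappa(\xi_\omega,b_{(j,l,s)})=\frac{g_j}{16}\mathbf 1\{\omega_{jl}=s\},\qquad\kappa(b_i,b_{i'})=\frac{(1+1/i)(1+1/i')}{16}.$$

On this finite set, $\kappa$ is 1-Lipschitz in each argument:

- Between two points $\xi_\omega$, this follows from the separation above.
- Between $\xi_\omega$ and $b_i$, the distance is at least $1/4$, and all values lie in $[0,1/4]$.
- Between $b_i$ and $b_{i'}$, the change is at most $\max\{\|b_i-b_{i'}\|/4,(3/4)^J\}$. For large $J$ we have $(3/4)^J\le1/(400I^2)\le\|b_i-b_{i'}\|$.

Extend $\kappa$ to $\Omega^2$ by McShane's extension for the sum metric, symmetrise, and clip to $[0,1]$. This gives $\kappa\in\mathcal K(1)$.

*Step 2: The data sets.* For $M\le r^{-d}/4$, take any $2M$ of the points $\xi_\omega$ as sites. Then $Mq\le1/2$. Distribute the anchors over the $b_i$ so that a fraction $p_i\ge1/(8i^2)$ of all records is at $b_i$. This is possible for large $n$, because $I\le2\log_2n$.

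Put $w=\sum_ip_i(1+1/i)/16\in[1/32,1/8]$. Then
$$0\le D_\mu(b_i)-w(1+1/i)\le\frac1{400I^2},\qquad D_\mu(\xi_\omega)\le\frac1{400I^2}.$$
The value $w(1+1/i)$ is at distance at least $1/(64i^2)$ from zero and from every other value $w(1+1/i')$.

*Step 3: Reading the sites.* Let $\chi_i$ be a $200i^2$-Lipschitz cutoff that equals 1 within $1/(200i^2)$ of $w(1+1/i)$ and vanishes at distance $1/(100i^2)$ or more. Let $\chi_0$ be a 100-Lipschitz cutoff that equals 1 on $[0,0.01]$ and vanishes on $[0.02,1]$.

For $i=(j,l,s)$, put $m_i=p_ig_j/16$ and $U_i=\min\{1,4S_{\chi_i}/m_i\}$. For each site $\xi_\omega$, define
$$\phi_\omega(v)=\chi_0(D(v))\,\min_{j,l}\big(U_{(j,l,\omega_{jl})}(v)-U_{(j,l,1-\omega_{jl})}(v)\big)_+.$$
Two different arrays disagree in some digit, so at most one coordinate is nonzero. Hence $\phi$ is stable with constant at most
$$100+2\sum_i\frac{4(1+200i^2)}{m_i}\le\frac Cr\sum_{j\ge0}(j+1)^4(2/3)^j\le\frac{C'}r.$$
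This proves (9).

By (11) with $s=0.01$, all anchors have degree above $0.02$, and so are read correctly, except with probability $Ce^{-ca}$.

Now let $X_1=\xi_\omega$, and apply (11) with $s=1/(400I^2)$. Since $I\le2d\log_2a$, the exceptional probability is at most $1/800$ for large $a$. Outside the exceptional event, $\chi_0(D(1))=1$ and $\chi_i(D(v))=\mathbf 1\{X_v=b_i\}$ for all $i\ge1$ and all $v$. So $NS_{\chi_i}(1)$ is the number $W_i$ of neighbours of vertex 1 at $b_i$.

For $i=(j,l,1-\omega_{jl})$ we have $W_i=0$. For $i=(j,l,\omega_{jl})$ we have $W_i\sim\mathrm{Bin}(N-1,m_i)$. Since $ar\ge C_1$, Chebyshev's inequality gives
$$\mathbb P(W_i<Nm_i/4)\le\frac4{(N-1)m_i}\le\frac C{C_1}(j+1)^2(2/3)^j.$$
For large $C_1$ these probabilities sum to at most $1/800$. If none of the exceptional events occurs, then $\phi_\omega(1)=1$. This proves (10), and hence part (c). ∎

### D.4 Proof of Proposition 4.4

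Use the data sets and the functions $\phi_\xi$ from part (a). Let $\mu_\sigma$ be the empirical measure of $\mathcal X_\sigma$, and let $\bar\nu_\sigma$ be the mean of $\hat\nu$ on this input. Group privacy gives $\bar\nu_\sigma\le e^2\bar\nu_{\sigma^u}$.

Put $\Delta=(2/r)\max_\sigma W_1(\mu_\sigma,\bar\nu_\sigma)$. Under $\bar\nu_\sigma$, the sum of the $\phi_\xi$ over occupied sites has integral at least $Mq-\Delta$. The sum over empty sites has integral at most $\Delta$. Averaging over $\sigma$ as in Lemma D.1 yields $Mq-\Delta\le e^2\Delta$.

Hence there are $\sigma$ and a 1-Lipschitz function $g:\Omega\to[0,1]$ with
$$\Big|\int g\,d(\mu_\sigma-\bar\nu_\sigma)\Big|\ge c(\epsilon n)^{-1/d}.$$
Take $\kappa(x,y)=(1+g(x)+g(y))/4$. It has values in $[1/4,3/4]$ and belongs to $\mathcal K^\circ(2)$. This choice does not affect $\hat\nu$.

The edge density $N^{-2}\sum_{i,j}A_{ij}$ is 1-Lipschitz for $d_1$. For a graph drawn from a measure $\nu$, its mean is
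$$\tfrac14\,\mathbb E\big[(1-1/N)\mathbf 1\{N\ge1\}\big]\Big(1+2\int g\,d\nu\Big).$$
This is affine in $\nu$, and the Poisson expectation is bounded below for $a\ge1$. So the mean edge densities of the true and synthetic graphs differ by at least $c(\epsilon n)^{-1/d}$. ∎
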